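# How Many Constant Feedback Gains Does It Take to Control the State Covariance?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a controllable, time-invariant linear stochastic system with $n$ states and $p$ independent inputs under piecewise-constant state feedback, with free switching times and no bound on the gains. For nondegenerate additive noise, we prove that $\lceil n/p\rceil$ gains steer any positive definite covariance to any other in any prescribed time. With fewer gains, the terminal covariance cannot even be made arbitrarily small. If the controller also has $r$ internal states that persist across switches, the exact number becomes $\lceil (n+r)/(p+r)\rceil$. For arbitrary noise, including none, the number of static gains needed lies between $\lceil n/p\rceil-1$ and the controllability index, which determines it to within one for generic systems.

## 1. Introduction

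Covariance control began with constant gains. Skelton and his collaborators described the stationary covariances that a single gain can assign [2, 3]. In an underactuated continuous-time system, these form a lower-dimensional subset of the positive definite cone.

Finite-horizon steering removes this restriction by letting the gain vary. Brockett studied the noise-free problem [4]. Chen, Georgiou and Pavon showed that a smooth gain connects any two positive definite covariances of a controllable time-invariant system [5, 6]. Liu and Tsiotras found necessary and sufficient conditions for time-varying systems, using gains generated by a Riccati equation [1, Theorem 7]. Abdelgalil and Georgiou steered the closed-loop transition matrix along five arcs [7], and Liu, Zhang and Tsiotras extended that construction to time-varying systems [8]. The gain varies continuously within each of those arcs.

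A natural question lies between the two theories. If a controller can only switch among constant gains, how many does it need to recover the covariance controllability of [1]? Geometric control theory provides qualitative results on piecewise-constant controls [9], and exact counts are known for some other problems, such as generating the rotation group [10]. We know of no such count for the covariance of an underactuated system. Counting parameters suggests about $n/(2p)$ gains, while the discrete-time result [1, Corollary 1] suggests the controllability index. In general, neither is correct.

*Contributions:* First, for controllable time-invariant systems with nondegenerate noise, we show that the exact number is $\lceil n/p\rceil$, whatever the controllability indices are (Theorem 1). Second, for arbitrary noise, we place the number between $\lceil n/p\rceil-1$ and the controllability index (Theorem 2). Third, for nondegenerate noise, we find the exact trade-off between the number of switches and the order of a dynamic controller (Theorem 3).

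The construction uses classical high-gain ideas [11, 12]. Like the proof in [5, 6], it proceeds by induction on the dimension through Schur complements. Its main new step uses otherwise idle inputs to store corrections that are delivered after the next switch. Each gain then disposes of $p$ dimensions, even when the Kalman subspaces grow more slowly.

Section 2 states the problems. Sections 3 and 4 treat static and dynamic feedback, and Section 5 gives an example. Three auxiliary lemmas are proved in the Appendix.

## 2. Problem Formulation

Fix $T>0$ and consider

$$dx=(Ax+Bu)\,dt+D\,dw,\qquad 0\le t\le T, \tag{1}$$

where $x\in\mathbb R^n$, the matrix $B\in\mathbb R^{n\times p}$ has rank $p\ge1$, and $w$ is a standard Brownian motion independent of $x(0)$. All controls below are linear, so we may take $x(0)$ to be centered Gaussian with covariance $\Sigma_0$. Put $Q\triangleq DD^\top$. The noise is *nondegenerate* if $Q\succ0$.

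An *$N$-gain schedule* consists of times $0=t_0<\dots<t_N=T$ and matrices $F_1,\dots,F_N$, with $u=F_jx$ on $[t_{j-1},t_j)$. On that interval the state covariance obeys

$$\dot\Sigma=L_j\Sigma+\Sigma L_j^\top+Q,\qquad L_j\triangleq A+BF_j. \tag{2}$$

The state covariance is *controllable with $N$ gains* if, for all $\Sigma_0,\Sigma_T\succ0$, some $N$-gain schedule gives $\Sigma(T)=\Sigma_T$. It is *suppressible with $N$ gains* if the same holds with the weaker requirement $\Sigma(T)\preceq\Sigma_T$. Both the gains and the times may depend on $\Sigma_0$ and $\Sigma_T$. Since consecutive gains may coincide, both properties persist when $N$ increases.

**Problem 1.** Determine the least $N$, denoted by $N_*$, for which the state covariance of (1) is controllable with $N$ gains.

We also consider controllers with a state $\chi\in\mathbb R^r$, given on $[t_{j-1},t_j)$ by

$$u=F_jx+F_j'\chi,\qquad \dot\chi=E_jx+E_j'\chi. \tag{3}$$

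Here $\chi(0)=0$, and $\chi$ is continuous at the switching times. Controllability and suppressibility *with $N$ compensators of order $r$* are defined as above and refer to the covariance of $x$ alone.

**Problem 2.** Determine the pairs $(N,r)$ for which the state covariance of (1) is controllable with $N$ compensators of order $r$.

We solve both problems for nondegenerate noise and give bounds for Problem 1 in the remaining cases.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector, the spectral norm of a matrix, or the root mean square of a random vector. The *controllability index* $\kappa$ is the least integer with $\operatorname{rank}[B\ \ AB\ \cdots\ A^{\kappa-1}B]=n$. One has $\lceil n/p\rceil\le\kappa\le n-p+1$. The first inequality is an equality for generic pairs $(A,B)$ and for all controllable single-input pairs.

## 3. Static Feedback

We first derive two lower bounds. We then show how one extra gain lifts a solution from dimension $n-p$ to dimension $n$, and finally combine these results.

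### 3.1 Lower Bounds on the Number of Gains

The first bound concerns the directions that none of the gains measures.

**Proposition 1.** *Let $Q\succ0$ and $\Sigma_0\succ0$. Under any $N$-gain schedule, the matrix $\Sigma(T)^{-1}-\Sigma_0^{-1}-TA^\top Q^{-1}A$ has at most $Np$ positive eigenvalues. In particular, if $Np<n$, then*

$$\|\Sigma(T)\|\ge\|\Sigma_0^{-1}+TA^\top Q^{-1}A\|^{-1}. \tag{4}$$

**Proof.** The subspace $\bigcap_j\ker F_j$ has codimension at most $Np$. For $v$ in this subspace, $L_jv=Av$ for all $j$. With $a=\Sigma^{-1}v$, equation (2) gives

$$\frac{d}{dt}\,v^\top\Sigma^{-1}v=-2a^\top Av-a^\top Qa\le v^\top A^\top Q^{-1}Av.$$

Integration shows that the matrix in the statement is negative semidefinite on this subspace. Both assertions follow. ∎

**Remark 1.** The proof uses only that the gain takes at most $N$ values. Returning to a gain already used, however often, does not lower the floor (4).

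The second bound holds for any noise. It uses the fact that $\dot\Sigma$ evolves by congruence, a device familiar from monotonicity arguments for Riccati equations [14].

**Proposition 2.** *Let $(A,B)$ be controllable and let $D$ be arbitrary. There exist $\Sigma_0,\Sigma_T\succ0$ such that every $N$-gain schedule connecting them satisfies $(N+1)p\ge n$.*

**Proof.** Choose closed-loop matrices $L_\pm=A+BF_\pm$ such that $L_-$ and $-L_+$ are Hurwitz. Define $\Sigma_0,\Sigma_T\succ0$ by

$$L_+\Sigma_0+\Sigma_0L_+^\top=I,\qquad L_-\Sigma_T+\Sigma_TL_-^\top=-Q-I.$$

For $c\in\ker B^\top$, the value $c^\top\dot\Sigma c=c^\top(A\Sigma+\Sigma A^\top+Q)c$ does not depend on the current gain. Hence, for any connecting schedule, $\dot\Sigma(0)$ is positive definite on $\ker B^\top$, and $\dot\Sigma(T)$ is negative definite there.

Differentiating (2) gives $\ddot\Sigma=L_j\dot\Sigma+\dot\Sigma L_j^\top$. The matrices $\dot\Sigma(t)$ on the $j$th interval are therefore congruent, and have a common number $\nu_j$ of positive eigenvalues. We have just shown that $\nu_1\ge n-p$ and $\nu_N\le p$.

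At a switch, the two one-sided derivatives agree as quadratic forms on $\ker B^\top$, which has codimension $p$. Thus $\nu_{j+1}\ge\nu_j-p$, and so $n-Np\le\nu_N\le p$. ∎

### 3.2 Adding One Gain

The induction needs a form of reachability that survives approximation. An *$N$-gain steering family for $\Sigma_T$* is a family of $N$-gain schedules that depends continuously on $\lambda\in\overline\Omega$, where $\Omega\subset\mathbb R^{n(n+1)/2}$ is bounded and open, and whose terminal covariance $\Psi(\lambda)$ satisfies

$$\Sigma_T\notin\Psi(\partial\Omega),\qquad \deg(\Psi,\Omega,\Sigma_T)\ne0.$$

We use the following standard properties of the Brouwer degree [15, Chapter 1]:

- A nonzero degree implies that the value is attained.
- The degree is invariant under homotopies that avoid the value on the boundary, and hence under small uniform perturbations.
- Taking the product with an identity map preserves the degree.
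- A diffeomorphism of a connected target changes at most its sign.

Let $(A,B)$ be controllable with $m\triangleq n-p\ge1$. A change of state and input coordinates and a fixed preliminary feedback bring (1) to the form

$$dy=(A_1y+B_1\xi)\,dt+dw_y,\qquad d\xi=u\,dt+dw_\xi. \tag{5}$$

Here $y\in\mathbb R^m$, $\xi\in\mathbb R^p$, and $(A_1,B_1)$ is controllable with index $\kappa-1$. The subscripted noises are blocks of the transformed process $Dw$, and $Q_y$ denotes the intensity of $w_y$.

The usual high-gain reduction treats $\xi$ as the input of the $y$-equation, which leaves only $\operatorname{rank}B_1$ effective inputs. The shortfall is

$$s\triangleq\min\{p,m\}-\operatorname{rank}B_1.$$

If $s\ge1$, Lemma 1 in the Appendix provides coordinates $\xi=(z,\eta)$, with $\eta=(\eta_0,\dots,\eta_s)$, in which

$$\begin{aligned}
dy&=(A_1y+Hz+b\eta_0)\,dt+dw_y,\\
dz&=u_z\,dt+dw_z,\qquad d\eta=u_\eta\,dt+dw_\eta.
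\end{aligned} \tag{6}$$

Moreover, $[H\ \ B_2]$ has rank $\min\{p,m\}$, where $B_2\triangleq[b\ \ A_1b\ \cdots\ A_1^sb]$. The *reduced system* is

$$dy=(A_1y+Hv_1+B_2v_2)\,dt+dw_y, \tag{7}$$

with the same $y(0)$. It is controllable, because $\operatorname{range}[H\ \ B_2]\supseteq\operatorname{range}B_1$. We write its gains as $v_1=G_jy$ and $v_2=K_jy$. If its input columns are dependent, we keep a maximal independent set and give the others zero gain.

The block $z$ may be empty. We also allow $\eta$, $b$ and $B_2$ to be absent, in which case (6) means (5) with $z=\xi$ and $H=B_1$.

**Proposition 3.** *Suppose that $(y(0),z(0))$ has positive definite covariance; the full matrices $\Sigma_0$ and $Q$ may be singular. Let $\Sigma_T\succ0$, and suppose that (7) has an $N$-gain steering family for the $y$-block of $\Sigma_T$. If $\eta$ is present, suppose also that the last row $f^\top$ of $K_N$ satisfies $q\triangleq f^\top Q_yf>0$ throughout the family.*

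*Then (1) has an $(N+1)$-gain steering family for $\Sigma_T$ whose last gain always has rank $p$.*

**Proof.** We give the proof with $\eta$ present. If it is absent, delete everything involving $\eta$, put $\tilde y=y$, and let $\tau\to0$ directly.

*Step 1: Reduction to an approximation problem.* A positive definite covariance of $(y,z,\eta)$ is determined by its $y$-block and the regressions

$$z=R_zy+\epsilon_z,\qquad \eta=\Gamma z+R_\eta y+\epsilon_\eta, \tag{8}$$

where $y,\epsilon_z,\epsilon_\eta$ are uncorrelated and the residuals have covariances $S_z,S_\eta\succ0$. These data are global smooth coordinates on the positive definite cone.

Let $\Psi(\lambda)\succ0$, $\lambda\in\overline\Omega$, be the terminal covariance of the given family. Let $\pi=(\lambda,R_z,S_z,\Gamma,R_\eta,S_\eta)$, where the last five entries range over a small closed ball centered at their values for $\Sigma_T$. Denote by $\Sigma_\pi$ the covariance with $y$-block $\Psi(\lambda)$ and regressions (8). The map $\pi\mapsto\Sigma_\pi$ has nonzero degree at $\Sigma_T$. It therefore suffices to construct schedules, continuous in $\pi$, whose terminal covariances approximate $\Sigma_\pi$ uniformly.

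We may assume that $\Gamma=0$. Indeed, use $\eta-\Gamma z$ in place of $\eta$. This preserves the form (6) and replaces $H$ by $H+be_0^\top\Gamma$, where $e_0,\dots,e_s$ is the standard basis of $\mathbb R^{s+1}$. Replacing $K_j$ by $K_j-e_0e_0^\top\Gamma G_j$ then preserves the reduced closed-loop matrices. It also preserves $f$, since $s\ge1$.

The parameter set is compact, and all estimates below are uniform in $\pi$.

*Step 2: An auxiliary system.* Using the switching times of the reduced schedule, consider

$$\begin{aligned}
d\bar y&=\big((A_1+B_2K_j)\bar y+H\bar z\big)\,dt+dw_y,\\
d\bar z&=\alpha(G_j\bar y-\bar z)\,dt+dw_z,
\end{aligned} \tag{9}$$

started at $(y(0),z(0))$. Put $e=\bar z-G_j\bar y$ on the $j$th interval. In the variables $(\bar y,e)$, the only drift term involving $\alpha$ is $-\alpha e$. Itô's formula and Gronwall's inequality therefore bound $\|\bar y\|$ and $\|e\|$ independently of $\alpha\ge1$. They then give $\frac d{dt}\|e\|^2\le-2\alpha\|e\|^2+c$, so

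$$\|e(t)\|^2\le c'\big(\exp(-2\alpha(t-t_{j-1}))+\alpha^{-1}\big).$$

The equation for $\bar y$ is the reduced closed-loop equation with the extra drift $He$. Hence $\operatorname{Cov}\bar y(T)\to\Psi(\lambda)$ and $\|e(T)\|\to0$ as $\alpha\to\infty$.

Write $\bar z(T)=\bar R\bar y(T)+\bar\epsilon$, where $\bar\epsilon$ is uncorrelated with $\bar y(T)$ and has covariance $\bar S$. The hypothesis on the initial state gives $\bar S\succ0$, and $\bar S\preceq\operatorname{Cov}e(T)$. Fix $\alpha$ so large that $\bar S\prec S_z$ and that $\operatorname{Cov}\bar y(T)$ is as close to $\Psi(\lambda)$ as Step 1 requires.

Define a symmetric matrix $Z$ and a matrix $U$ by

$$e^Z=\bar S^{-1/2}(\bar S^{1/2}S_z\bar S^{1/2})^{1/2}\bar S^{-1/2},\qquad e^Z\bar R+\int_0^1e^{vZ}dv\;U=R_z.$$

Then $e^Z\bar Se^Z=S_z$. Since $\bar S\prec S_z$, the matrix $e^Z$ fixes no nonzero vector, so $Z$ is invertible.

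*Step 3: The schedule.* Let $C$ be the upper triangular Jordan block of size $s+1$ with eigenvalue $-1$. Lemma 3 gives a vector $g$ with $(C,g)$ controllable and, for large $\omega$, matrices $X$ and $M$ such that

$$\begin{gathered}
\omega XC=A_1X+be_0^\top,\qquad X=O(\omega^{-1}),\\
XM=B_2+O(\omega^{-1}),\qquad M=\omega^{s+1}ge_s^\top+O(\omega^s).
\end{gathered} \tag{10}$$

All remaining quantities depend on one large parameter $\theta$. We write $a\lesssim a'$ if $\|a\|\le c\,\theta^ca'$ for all large $\theta$, with $c$ independent of $\theta$ and $\pi$. Set $k=(I-e^{\theta C})^{-1}e^{\theta C}g$ and

$$h(v)=\begin{cases}C^{-1}(e^{vC}-I)k,&0\le v\le\theta,\\ -C^{-1}e^{vC}g,&v\ge\theta,\end{cases}\qquad W=\int_0^\infty hh^\top dv. \tag{11}$$

The function $h$ is continuous, and $h(0)=0$. Because $e^ve^{vC}$ is a polynomial in $v$,

$$k\lesssim e^{-\theta},\qquad\int_0^\infty\|h\|\,dv\lesssim e^{-\theta},\qquad W\lesssim e^{-2\theta},\qquad W^{-1}\lesssim e^{2\theta}. \tag{12}$$

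For the last estimate, observe that the integral over $[\theta,\infty)$ in (11) equals $e^{\theta C}W_0e^{\theta C^\top}$. Here $W_0$ is independent of $\theta$, and it is positive definite because $(C,g)$ is controllable.

Define $\omega$, $\tau$ and $t_*$ by

$$q\,\omega^{2s-1}W_{00}=(S_\eta)_{00},\qquad \tau=\theta/\omega,\qquad t_*=T-\tau. \tag{13}$$

By (12), $e^{-\theta}\lesssim\omega^{1/2-s}\lesssim e^{-\theta}$. Thus $\omega$ grows exponentially in $\theta$, and every quantity that is $\lesssim\omega^{-1/2}$ tends to zero.

Cholesky factorization gives a unique lower triangular matrix $P$ with positive diagonal such that $P(q\omega^{2s-1}W)P^\top=S_\eta$. We have $P\lesssim1$ and $P^{-1}\lesssim1$. By (13), $P_{00}=1$, so $e_0^\top P=e_0^\top$. Introduce the variables

$$\mu=P^{-1}\eta,\qquad \tilde y=y-X\mu,$$

and define $J$ and $V'$ by

$$J=-\omega^{2s}(f^\top Xk)\Big(\int_0^\theta h\,dv\Big)f^\top,\qquad J+C^{-1}(e^{\theta C}-I)V'=P^{-1}R_\eta. \tag{14}$$

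By (10) and (12), $J\lesssim\omega^{2s-1}e^{-2\theta}\lesssim1$, and hence $V'\lesssim1$.

Keep the switching times $t_1,\dots,t_{N-1}$ and add $t_*$. Apply $u_\eta=P(\omega C\mu+V\tilde y)$, where $V$ and $u_z$ are given by

$$\begin{array}{lll}
V=-MK_j, & u_z=\alpha(G_j\tilde y-z) & \text{on the $j$th interval, } j\le N,\\[2pt]
V=\omega^{s+1}kf^\top+\omega V', & u_z=\tau^{-1}(Zz+U\tilde y) & \text{on }[t_*,T].
\end{array} \tag{15}$$

For large $\theta$, this is an $(N+1)$-gain schedule that depends continuously on $\pi$. Since $\eta_0=e_0^\top\mu$, the first identity in (10) yields

$$\begin{aligned}
d\mu&=(\omega C\mu+V\tilde y)\,dt+P^{-1}dw_\eta,\\
d\tilde y&=(A_1\tilde y+Hz-XV\tilde y)\,dt+dw_y-XP^{-1}dw_\eta.
\end{aligned} \tag{16}$$

In particular, the equations for $(\tilde y,z)$ do not involve $\mu$.

*Step 4: The variables $\tilde y$ and $z$.* On $[0,t_*]$, the coefficients, noise and initial state of the equations for $(\tilde y,z)$ differ from those of (9) by $\lesssim\omega^{-1}$. Since $t_*\to T$, it follows that

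$$(\tilde y,z)(t_*)=(\bar y,\bar z)(T)+o(1)$$

in mean square as $\theta\to\infty$.

On $[t_*,T]$ we have $V\lesssim\omega^{3/2}$ and $XV\lesssim\omega^{1/2}$. The drift matrix of $(\tilde y,z)$, multiplied by $\tau$, is therefore bounded, so $(\tilde y,z)$ stays bounded in mean square. By (16),

$$\tilde y(t)-\tilde y(t_*)\lesssim\omega^{1/2}\tau+\tau^{1/2}\lesssim\omega^{-1/2},\qquad t_*\le t\le T. \tag{17}$$

Integrating the equation for $z$ now gives

$$z(T)=e^Zz(t_*)+\int_0^1e^{vZ}dv\;U\tilde y(t_*)+o(1)=R_z\bar y(T)+e^Z\bar\epsilon+o(1). \tag{18}$$

*Step 5: The variable $\eta$.* Put $\delta=\omega^{-1/2}$, so that $t_{N-1}<T-\delta<t_*$ for large $\theta$. In this step, $\approx$ denotes equality up to an error $\lesssim\omega^{-1/2}$. By (16),

$$\mu(T)=e^{\omega TC}\mu(0)+\int_0^Te^{\omega(T-t)C}\big(V\tilde y\,dt+P^{-1}dw_\eta\big).$$

The initial term and the drift integral over $[0,T-\delta]$ are $\lesssim\omega^{s+1}e^{-\sqrt\omega/2}$. The stochastic integral is $\lesssim\omega^{-1/2}$. On $[T-\delta,t_*)$ we have $V=-\omega^{s+1}gf^\top+O(\omega^s)$, and the remainder contributes $\lesssim\omega^{s-1}e^{-\theta}\lesssim\omega^{-1/2}$. Using (11) and (17), we obtain

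$$\mu(T)\approx\omega^{s+1}\int_{T-\delta}^Th'\big(\omega(T-t)\big)f^\top\tilde y(t)\,dt+C^{-1}(e^{\theta C}-I)V'\tilde y(t_*).$$

Now $h(0)=0$ and $h(\sqrt\omega)\lesssim e^{-\sqrt\omega/2}$. Integration by parts therefore turns the first term, up to the permitted error, into

$$\omega^s\int_{T-\delta}^Th\big(\omega(T-t)\big)f^\top d\tilde y(t). \tag{19}$$

The kernel $\omega^sh(\omega(T-t))$ has $L^1$ norm $\lesssim\omega^{-1/2}$ and $L^2$ norm $\lesssim1$. Thus, when (16) is substituted into (19), we may discard the noise $XP^{-1}dw_\eta$ and every drift term that is $\lesssim1$. Two terms remain.

The first is the drift $-\omega^{s+1}Xkf^\top\tilde y$ on $[t_*,T]$. By (14) and (17), its contribution is $\approx J\tilde y(t_*)$. The second is

$$\zeta=\omega^s\int_{T-\delta}^Th\big(\omega(T-t)\big)f^\top dw_y(t).$$

Hence $\mu(T)\approx P^{-1}R_\eta\tilde y(t_*)+\zeta$ by (14). Since $P\lesssim1$ and $X=O(\omega^{-1})$,

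$$\eta(T)=R_\eta\bar y(T)+P\zeta+o(1),\qquad y(T)=\tilde y(T)+X\mu(T)=\bar y(T)+o(1). \tag{20}$$

The covariance of $P\zeta$ is $q\omega^{2s-1}P\big(\int_0^{\sqrt\omega}hh^\top dv\big)P^\top$, which tends to $S_\eta$. Moreover, $\zeta$ is independent of $(\bar y,\bar z)(T-\delta)$, so the cross-covariance of $P\zeta$ and $(\bar y,\bar z)(T)$ tends to zero.

By (18) and (20), $\Sigma(T)$ converges uniformly to the covariance with $y$-block $\operatorname{Cov}\bar y(T)$ and regressions (8). This is the approximation required in Step 1.

*Step 6: The rank of the last gain.* On the subspace $\{y=0\}$, the last gain maps $(z,\mu)$ to $(u_z,P^{-1}u_\eta)$ by the matrix

$$\begin{bmatrix}Z/\tau&-UX/\tau\\0&\omega C-VX\end{bmatrix}.$$

Here $Z$ and $C$ are invertible, $UX/\tau\lesssim1$, and $VX\lesssim\omega^{1/2}$. The inverse of this matrix is therefore $\lesssim\omega^{-1}$. Its smallest singular value still tends to infinity after we undo the coordinate changes and restore the fixed preliminary feedback. The last gain of (1) thus has rank $p$ for large $\theta$. ∎

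### 3.3 Controllability of the State Covariance

**Theorem 1.** *Let $Q\succ0$ and $N\ge1$. Then the three conditions below are equivalent.*

*i) The state covariance of (1) is controllable with $N$ gains.*

*ii) The state covariance of (1) is suppressible with $N$ gains.*

*iii) The pair $(A,B)$ is controllable and $Np\ge n$.*

**Proof.** Clearly i) implies ii). Suppose that ii) holds. If some $c\ne0$ were orthogonal to the reachable subspace, then $c^\top x(T)$ would have a positive variance independent of the control. Hence $(A,B)$ is controllable, and Proposition 1 gives $Np\ge n$.

For iii) $\Rightarrow$ i), we prove the following claim by induction on $n$:

*For every controllable pair and all $Q,\Sigma_0,\Sigma_T\succ0$, there is a $\lceil n/p\rceil$-gain steering family for $\Sigma_T$. If $n>p$, its last gain always has rank $p$.*

The case $n=p$ is Lemma 2. Let $n>p$. Use (6) without $\eta$ if $s=0$, and with $\eta$ if $s\ge1$. In both cases the reduced system has dimension $m=n-p$, input rank $\min\{p,m\}$, and noise intensity $Q_y\succ0$. By induction it has a steering family with $\lceil m/p\rceil=\lceil n/p\rceil-1$ gains. To apply Proposition 3, it remains to arrange that $f\ne0$ when $s\ge1$.

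If $m>p$, then $[H\ \ B_2]$ has $p$ independent columns and the last reduced gain has rank $p$. Its last row $f^\top$ is therefore nonzero.

If $m\le p$, the reduced system is fully actuated. By Lemma 1, there is a vector $\ell$ with $\ell^\top[H\ \ B_2]=[0\ \cdots\ 0\ \ 1]$. Choose the family from Lemma 2, in which $\ell$ is a left eigenvector of every reduced closed-loop matrix $L$. Then $f^\top=\ell^\top(L-A_1)$. If $f$ vanished, $\ell$ would be a left eigenvector of $A_1$. This is impossible, since $\ell^\top b=0$ and $\ell^\top A_1^sb=1$.

Proposition 3 now completes the induction. ∎

**Remark 2.** The passage from the reduced system to (1) used only that $Q_y$ and the covariance of $(y(0),z(0))$ are positive definite. We will need this in Section 4.

**Theorem 2.** *Let $(A,B)$ be controllable with index $\kappa$, and let $D$ be arbitrary, possibly zero. Then*

$$\lceil n/p\rceil-1\le N_*\le\kappa,$$

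*and the state covariance is suppressible with $\lceil n/p\rceil$ gains.*

**Proof.** The lower bound is Proposition 2. For the upper bound, use induction on $\kappa$. Lemma 2 treats $\kappa=1$. Proposition 3, applied without $\eta$, passes from index $\kappa-1$ to index $\kappa$ with no assumption on the noise.

For the last assertion, apply Theorem 1 with intensity $Q+I$. For a fixed schedule, lowering the intensity to $Q$ can only decrease $\Sigma(T)$. ∎

**Corollary 1.** *A controllable single-input system has $N_*=n$ if the noise is nondegenerate, and $N_*\in\{n-1,n\}$ for any noise.*

**Remark 3.** The equivalence in Theorem 1 fails without noise. If $D=0$ and $p=1$, place all poles of a controllable pair at $-\omega$. The gain is polynomial in $\omega$, so the closed-loop transition matrix over $[0,T]$ tends to zero. One gain then suppresses the covariance, whereas exact steering needs at least $n-1$.

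## 4. Dynamic Feedback

A compensator adds $r$ states and $r$ inputs to the plant but leaves its controllability index unchanged. It can reduce the number of switches because the count in Theorem 1 does not depend on that index.

**Theorem 3.** *Let $Q\succ0$, $N\ge1$ and $r\ge0$. Then the three conditions below are equivalent.*

*i) The state covariance of (1) is controllable with $N$ compensators of order $r$.*

*ii) The state covariance of (1) is suppressible with $N$ compensators of order $r$.*

*iii) The pair $(A,B)$ is controllable and $N(p+r)\ge n+r$.*

**Proof.** As before, i) implies ii), and ii) forces $(A,B)$ to be controllable. Suppose that $N(p+r)<n+r$, that is, $p+(N-1)(p+r)<n$. For any controller (3), there is then a unit vector $v$ with

$$B^\top v=0,\qquad F_jv=0,\qquad E_jv=0\qquad(1\le j<N).$$

Let $\hat L_j$ be the closed-loop matrix for $(x,\chi)$ on the $j$th interval, and put $\hat v=(v,0)$. Then $\hat L_j\hat v=(Av,0)$ for $j<N$, and $\hat L_N^\top\hat v=(A^\top v,0)$. Let $Y(t)$ be the upper left $n\times n$ block of the closed-loop transition matrix from $t$ to $T$.

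For $t<t_{N-1}$ we obtain $\dot Yv=-YAv$. On the last interval the transition matrix is $e^{\hat L_N(T-t)}$, so $v^\top\dot Y=-v^\top AY$ there. Since $v^\top Y(T)v=1$,

$$1\le\|Y(0)\|+\|A\|\int_0^T\|Y(t)\|\,dt.$$

On the other hand, $\Sigma(T)=Y(0)\Sigma_0Y(0)^\top+\int_0^TYQY^\top dt$. The Cauchy–Schwarz inequality gives

$$\operatorname{trace}\Sigma(T)\ge\big(\|\Sigma_0^{-1}\|+T\|A\|^2\|Q^{-1}\|\big)^{-1}.$$

This contradicts ii), so ii) implies iii).

Now assume iii). Unused compensator states can be held at zero, so we may take $r$ to be the least order that satisfies the inequality. If $r=0$, Theorem 1 applies. Otherwise $N\ge2$, and minimality gives $n-p>(N-1)(p+r-1)$. In particular, $n-p\ge p+r$.

The controllers (3) are exactly the $N$-gain schedules of the controllable pair

$$\hat A=\operatorname{blkdiag}(A,0),\qquad\hat B=\operatorname{blkdiag}(B,I_r).$$

Put this pair in the form (5). The subspace $\{x=0\}$ lies in $\operatorname{range}\hat B$ and is annihilated by $\hat A$, so it is contained in $\{y=0,\ B_1\xi=0\}$. Since $n-p\ge p+r$, we have $s=\dim\ker B_1\ge r\ge1$. Hence, in the coordinates (6), the axes of $\eta_1,\dots,\eta_s$ span $\ker B_1$.

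It follows that $(y,z)$ is a surjective linear function of $x$ alone. Its initial covariance and noise intensity are therefore positive definite. By Remark 2, the augmented system reaches $\operatorname{blkdiag}(\Sigma_T,I_r)$ with $\lceil(n+r)/(p+r)\rceil\le N$ gains. ∎

**Corollary 2.** *Let $(A,B)$ be controllable, $Q\succ0$ and $p<n$. A compensator that never switches cannot give covariance controllability, whatever its order. One switch suffices if and only if $r\ge n-2p$.*

## 5. Example

Consider the triple integrator

$$dx_1=x_2\,dt+dw_1,\qquad dx_2=x_3\,dt+dw_2,\qquad dx_3=u_1\,dt+dw_3,$$

with $T=1$ and $\Sigma_0=I$. Here $\Sigma_0^{-1}+A^\top A=\operatorname{diag}(1,2,2)$. By (4), every two-gain schedule has $\|\Sigma(1)\|\ge1/2$. By Theorem 1, three gains reach every positive definite target.

Now adjoin an unrelated noisy integrator $dx_4=u_2\,dt+dw_4$. The controllability index is still three, and the target has more entries. Nevertheless, $n=4$ and $p=2$, so two gains now suffice.

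The mechanism is easiest to see for suppression. Put $y=(x_1,x_2)$, $\mu=(x_3,x_4)$ and $\tilde y=y-X\mu$, with

$$A_1=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad C=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad X=\begin{bmatrix}\omega^{-2}&2\omega^{-2}\\-\omega^{-1}&-\omega^{-1}\end{bmatrix}.$$

Apply

$$u=\begin{cases}\omega C\mu+X^{-1}(A_1+\alpha I)\tilde y,&0\le t<1-\tau,\\ \omega C\mu,&1-\tau\le t\le1.\end{cases}$$

The drift of $\tilde y$ is $-\alpha\tilde y$ on the first interval and $A_1\tilde y$ on the second. Thus the first gain keeps the required correction of $y$ stored in $\mu$, and the second delivers it while $\mu$ decays.

For fixed $\alpha$ and $\tau$, the quantity $\|\mu(1-\tau)\|$ grows at most polynomially in $\omega$, so $\|\mu(1)\|\to0$. Letting $\omega\to\infty$ and then $\alpha\to\infty$ gives

$$\operatorname{trace}\Sigma(1)\to\int_0^\tau\operatorname{trace}\big(e^{A_1t}e^{A_1^\top t}\big)\,dt=2\tau+\tau^3/3,$$

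which is arbitrarily small for small $\tau$.

## 6. Concluding Remarks

For a controllable time-invariant system with nondegenerate noise, covariance controllability needs exactly $\lceil n/p\rceil$ constant gains, or $\lceil(n+r)/(p+r)\rceil$ compensators of order $r$. Reaching every target exactly takes no more gains than meeting every upper bound.

For degenerate noise we have not determined $N_*$ exactly. Theorem 2 leaves two possible values for generic pairs and a wider range for other pairs. The constructions also use large gains and switching times close to $T$, and we make no claim about their energy. The count under a gain bound or a minimum dwell time remains open, as does the count for the time-varying systems of [1].

## Appendix

The first lemma adapts Hautus's proof of Heymann's lemma [13].

**Lemma 1.** *Let $(A_1,B_1)$ in (5) be controllable, and let $s=\min\{p,m\}-\operatorname{rank}B_1\ge1$. The coordinates and the preliminary feedback can be chosen so that (6) holds and $A_1b,\dots,A_1^sb$ are linearly independent modulo $\operatorname{range}[H\ \ b]=\operatorname{range}B_1$.*

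**Proof.** Put $\mathcal U_0=\operatorname{range}B_1$ and $c_0=0$. For $i=0,\dots,s-1$, we choose $b_i\in c_i+\mathcal U_0$ with $c_{i+1}\triangleq A_1b_i\notin\mathcal U_i$, and set $\mathcal U_{i+1}=\mathcal U_i+\mathbb Rc_{i+1}$.

Such a choice exists. Otherwise, both $A_1c_i$ and $A_1\mathcal U_0$ would lie in $\mathcal U_i$. For $j<i$ we would also have $A_1c_j\in c_{j+1}+A_1\mathcal U_0\subseteq\mathcal U_i$. Then $\mathcal U_i$ would be an invariant subspace containing $\mathcal U_0$, of dimension $\operatorname{rank}B_1+i<m$. This contradicts controllability.

Put $b_s=c_s$. The vector $b=b_0\in\mathcal U_0$ is nonzero, and $b_1,\dots,b_s$ are independent modulo $\mathcal U_0$. Hence there is a matrix $K$ with $(A_1+B_1K)b_{i-1}=b_i$ for $1\le i\le s$. Replacing $\xi$ by $\xi-Ky$ and adjusting the preliminary feedback replaces $A_1$ by $A_1+B_1K$.

Finally, $s\le\dim\ker B_1$. Take a preimage of $b$ under $B_1$ as the axis of $\eta_0$, and $s$ independent vectors in $\ker B_1$ as the axes of $\eta_1,\dots,\eta_s$. Completing these to a basis defines $z$. ∎

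**Lemma 2.** *Let $p=n$, let $D$ be arbitrary, and let $\Sigma_0,\Sigma_T\succ0$ and $\ell\ne0$. There is a one-gain steering family for $\Sigma_T$ in which $\ell$ is a left eigenvector of every closed-loop matrix.*

**Proof.** Choose coordinates $(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$ with $x_1=\ell^\top x$. Since $B$ is invertible, we can use any closed-loop matrix

$$L=\begin{bmatrix}a&0\\ \rho&Z\end{bmatrix},\qquad Z=Z^\top.$$

As a function of $a$, the variance of $x_1(T)$ is an increasing homeomorphism from $\mathbb R$ onto $(0,\infty)$. This settles the case $n=1$.

For $n>1$, the vector $\mathbb E[x_2(T)x_1(T)]$ is affine in $\rho$, with linear part

$$\int_0^Te^{Z(T-t)}e^{a(T-t)}\,\mathbb E[x_1(t)^2]\,dt\succ0.$$

We may therefore parametrize $L$ continuously by $Z$ and the first column $\gamma$ of $\Sigma(T)$. Let $\gamma$ range over a small closed ball about the first column $\gamma_*$ of $\Sigma_T$. Let $S(\gamma,Z)$ and $S_*$ be the Schur complements of the first diagonal entry in $\Sigma(T)$ and $\Sigma_T$.

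Let $v$ be a unit eigenvector of $Z$ with eigenvalue $\beta$. Then $v^\top Sv=\min_{c\in\mathbb R}\|v^\top x_2(T)-cx_1(T)\|^2$. Writing $w_2$ for the noise acting on $x_2$, we have

$$v^\top x_2(T)=e^{\beta T}v^\top x_2(0)+v^\top\rho\int_0^Te^{\beta(T-t)}x_1\,dt+\int_0^Te^{\beta(T-t)}v^\top dw_2.$$

The last two terms and $x_1(T)$ depend only on $x_1(0)$ and the noise. Hence $v^\top Sv\ge e^{2\beta T}\lambda_{\min}(\Sigma_0)$, which tends to infinity as $\beta\to\infty$.

As $\beta\to-\infty$, the first and third terms tend to zero in mean square, and $|\beta|\int_0^Te^{\beta(T-t)}x_1\,dt\to x_1(T)$. Since $\gamma$ is prescribed, $v^\top\rho/|\beta|$ stays bounded. Hence $v^\top Sv\to0$. Both limits are uniform in $\gamma$ and $v$.

Restrict $Z$ to $\|Z\|\le R$ with $R$ large. If $\|Z\|=R$, choose $v$ with $|\beta|=R$. Then $v^\top(S-S_*)v$ and $v^\top Zv$ have the same strict sign. The linear homotopy from $(\gamma-\gamma_*,S-S_*)$ to $(\gamma-\gamma_*,Z)$ therefore has no zero on the boundary of the parameter set. The degree is $\pm1$. ∎

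**Lemma 3.** *Let $C$ be the upper triangular Jordan block of size $s+1$ with eigenvalue $-1$, and let $B_2=[b\ \ A_1b\ \cdots\ A_1^sb]$. There is a vector $g$ with $(C,g)$ controllable, and there are matrices $X$ and $M$, continuous in $\omega$ for large $\omega$, that satisfy (10).*

**Proof.** Let $\Lambda$ be the matrix with rows $e_0^\top C^{-1},\dots,e_0^\top C^{-s-1}$. It is invertible because $(e_0^\top,C)$ is observable. Define

$$X=\sum_{i\ge0}\omega^{-i-1}A_1^ib\,e_0^\top C^{-i-1},\qquad M=\Lambda^{-1}\operatorname{diag}(\omega,\dots,\omega^{s+1}),\qquad g=\Lambda^{-1}e_s.$$

The series converges for large $\omega$ and satisfies $\omega XC=A_1X+be_0^\top$. Its terms with $i\le s$ contribute exactly $B_2$ to $XM$, and the remaining terms contribute $O(\omega^{-1})$. The other two estimates in (10) are immediate.

Finally, $e_0^\top C^{-i-1}g$ equals $0$ for $i<s$ and $1$ for $i=s$. The matrix $\Lambda[g\ \ C^{-1}g\ \cdots\ C^{-s}g]$ thus has ones on its antidiagonal and zeros above it. It is invertible, so $(C,g)$ is controllable. ∎
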